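# When Is Local Reasoning with History Variables Complete for Parameterized Protocols?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local proof rule of Ashmore, Gurfinkel and Trefler sees a network only through finitely many topological predicates, such as betweenness on a ring. We ask on which topologies suitable predicates let the rule prove every safe protocol, once process-local history variables are allowed. We consider connected networks of bounded degree whose processes know their degree and start independently, with distinct identifiers. Local states and assertions are unrestricted. We show that the rule is complete on all MSO-definable colourings of a topology if and only if the topology is MSO-definable and has bounded *contact*, a parameter that measures how far two disjoint parts of a network can run side by side. Completeness on the topology alone already forces MSO-definability and bounded treewidth. The rule is complete on rings, trees and $2\times n$ grids. No choice of predicates makes it complete on rings of prime size or on $3\times n$ grids. On rings, ternary invariants with successor and betweenness prove every valid safety property of at most three processes, while no binary invariant proves that the standard election protocol picks the largest identifier.

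## 1 Introduction

Deductive tools such as Ivy [17] verify a parameterized protocol by checking an inductive invariant against axioms for its network. Ashmore, Gurfinkel and Trefler [4] showed how to do without the axioms. The engineer sorts the $k$-tuples of processes into finitely many topological classes and writes one assertion for each class. A verification condition mentions only one tuple and the neighbourhood of one acting process, and an oracle says how these few processes can be arranged.

The completeness theorem of [4] concerns a given invariant: if it is inductive, and both it and the initial condition are *completable*, then it passes the local check. This does not tell an engineer whether a safe protocol has a local proof at all, or which classes to try. For leader election, [4] uses the ternary predicate $\mathit{btw}$. Will the next ring protocol need something else? Does every topology have a counterpart of $\mathit{btw}$?

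For the Owicki–Gries method, the corresponding question is answered by adding history variables [16, 3]. We allow them too, and keep them local, because the framework has no shared mutable state. We call a topology *complete* if every safe protocol on it has a local proof, for some classes and some history variables. Networks are connected and of bounded degree. Processes know their degree, and their initial states are independent except that identifiers are distinct. Both examples of [4] have this form.

Our contributions are as follows. First, in Sec. 4, we show that a topology is complete if it is definable in monadic second-order logic (MSO) and has bounded contact. The same classes then serve all protocols whose safety properties have a given arity. Second, in Sec. 5, we show that every complete topology is MSO-definable and has bounded treewidth. This holds although the classes need not be definable, or even computable. Third, we show that unbounded contact always makes some MSO-definable colouring incomplete. Together, these results characterize the topologies that stay complete when nodes are given roles, as they are in the red-black rings of [4].

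In Sec. 6 we return to the two topologies of [4]. Successor, colour and $\mathit{btw}$ suffice there for all properties of at most three processes, and arity three is necessary for leader election.

## 2 Preliminaries

*Networks.* Fix finitely many link symbols and colours. A network $G$ has a finite set $V$ of processes, a function $V\to V$ for each link symbol, and a colour for each process. An absent link is a loop. As in [4], $\mathit{Mod}(p)$ consists of $p$ and the targets of its links.

The *cell* with centre $p$ is the list of the members of $\mathit{Mod}(p)$ without repetitions, starting with $p$ and following a fixed order of the link symbols. Its *label* says which entry each link points to. We write $e_i$ for the $i$-th entry of a cell $e$, and often treat $e$ as a set. We regard $G$ as a structure with one relation per label and one unary predicate per colour. Its treewidth is that of the graph joining processes that share a cell.

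A *topology* $\mathcal C$ is an isomorphism-closed class of connected networks in which the colour of a process determines its *degree*, the number of cells containing it. We write $\Delta$ for the largest degree and $r$ for the largest size of a cell.

*Protocols.* A protocol has a possibly infinite set $Q$ of local states. Each state includes a colour and a *name* (a positive integer), and steps change neither. The protocol specifies:

- initial states, at least one for each name and colour;
- a transition relation on $Q^j$ for each label with $j$ entries;
- a set $\mathit{Bad}\subseteq Q^b$, for some $b\ge1$.

An initial configuration gives the processes initial states of their own colours, with distinct names. A step *fires* a cell, applying the relation for its label to its processes. The protocol is *safe* on $\mathcal C$ if no reachable configuration of any $G\in\mathcal C$ has a $b$-tuple of processes whose states are in $\mathit{Bad}$.

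*Regular topologies.* A topology is *regular* if an MSO sentence defines it. A *regular colouring* of $\mathcal C$ consists of the expansions of its members, by finitely many new unary predicates, that satisfy a given MSO sentence. The new predicates become part of the colours. For example, $\mathcal C$ is a regular colouring of itself, and red-black rings are a regular colouring of bidirectional rings.

A *$t$-piece* is a finite structure with $t$ distinct distinguished elements, its *sources*. The structure $K\oplus B$ is the disjoint union of the $t$-pieces $K$ and $B$ with corresponding sources identified. Write $B\sim_t B'$ if $K\oplus B\in\mathcal C\iff K\oplus B'\in\mathcal C$ for all $K$. We use four known facts.

**(F1)** If $B$ and $B'$ satisfy the same MSO formulas of quantifier rank $\rho$, with their sources as parameters, then so do $K\oplus B$ and $K\oplus B'$, with any elements of $K$ as parameters [9].

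**(F2)** If a topology has bounded treewidth and every $\sim_t$ has finite index, then it is regular.

This is the theorem of Bojańczyk and Pilipczuk in our setting. An MSO transduction produces a tree decomposition of bounded width [5, Thm. 2.4], on which a property of finite index is definable in counting MSO [8]. On connected structures of bounded degree, MSO can encode edge sets and guess a linear order, so it can also count [9].

**(F3)** For every $n$, each graph of large enough treewidth has a *well-linked* set $J$ with $|J|\ge n$: for every $h$, any two $h$-subsets of $J$ are joined by $h$ disjoint paths [12].

**(F4)** For every $D$ there is a $\gamma$ such that, for every $m$ and any two vertex sets in a graph of degree at most $D$, either $m$ disjoint, pairwise non-adjacent paths join the sets, or at most $\gamma m$ vertices meet all paths between them [10, Thm. 1].

## 3 Local Proofs with History Variables

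A *classification* of arity $k$ assigns one of finitely many classes to each $k$-tuple of processes in each $G\in\mathcal C$. The assignment is arbitrary.

A *history variable* extends each local state by a value from an arbitrary set. Its initial value is a function of the process's initial state. When a cell fires, the new values in that cell are functions of its label, its old extended states, its new protocol states, and the classes of the tuples inside it. A history variable never blocks a step. It also cannot be initialized with a picture of the network, which would move the hidden topology into the data.

**Definition 1.** A *local proof* of arity $k$ consists of a classification of arity $k$, a history variable, and a set $\mathit{Inv}_\kappa$ of $k$-tuples of extended states for each class $\kappa$. An assignment $s$ of extended states to a set $U\subseteq V$ is *good* if $s(\vec q)\in\mathit{Inv}_\kappa$ whenever $\vec q\in U^k$ has class $\kappa$. We require, for every $G\in\mathcal C$:

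- **(L1)** Initial configurations are good.
- **(L2)** If $e$ is a cell, $\vec q$ has class $\kappa$, $s$ is good on $e\cup\vec q$, and firing $e$ takes $s$ to $s'$, then $s'(\vec q)\in\mathit{Inv}_\kappa$.
- **(L3)** No good assignment, on any set $U$, contains a tuple in $\mathit{Bad}$.

The topology is *complete* if every protocol that is safe on it has a local proof.

Conditions (L1) and (L2) are the two verification conditions of [4], read semantically. Condition (L3) makes safety part of the invariant, as it is in both examples there. By (L2), firing a cell inside $U$ keeps an assignment on $U$ good. In particular, reachable configurations are good.

*Contact.* A *region* is a nonempty set of processes in which any two distinct members are joined by a chain of intersecting cells contained in the set. Singletons and cells are regions, and so is the union of two intersecting regions.

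**Definition 2.** The *contact* of a network is the largest number of cells that meet both $A$ and $B$, over all disjoint regions $A$ and $B$.

*Example 1.* Suppose the undirected graph of links is a tree, a ring, or more generally a cactus. Two disjoint regions extend to a partition into two connected sets, and at most two edges join those sets. A cell meeting both is centred at an end of such an edge. The contact is therefore at most 4.

*Example 2.* Consider the $2\times n$ grid with links in all four directions. A cell contains the whole column of its centre and meets each adjacent column. Within a region, successive columns containing centres are at most two apart. Hence, for disjoint non-singleton regions, the centres of one lie entirely to the left of the centres of the other, and the contact is at most 8.

Now take the $3\times n$ grid with $n$ odd. Let $A$ be the union of the cells centred in odd columns of the top row, and $B$ the union of those centred in even columns of the bottom row. These are disjoint regions, and every cell centred in the middle row meets both. The contact is unbounded.

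## 4 Constructing Local Proofs

Fix a regular topology $\mathcal C$ of contact at most $w\ge1$, and a safe protocol with $\mathit{Bad}\subseteq Q^b$. We may assume:

$(*)$ *Two cells with the same label and the same $i$-th entry, for some $i$, are equal.*

Rings satisfy $(*)$. In general, add one of $r\Delta$ tags to each label so that intersecting cells have different tags. All such taggings of members of $\mathcal C$ form a regular class, on which the protocol, ignoring tags, is safe. A local proof for this class gives one for $\mathcal C$: fix one tagging of each network and record the tags in the classes.

*Views.* The history variable stores the causal past of a process. An initial state is a *view*, with an empty *log*. An *event* is a term $t=(\ell,v_1,\dots,v_j,s_1,\dots,s_j)$, where the $v_i$ are views and the relation for label $\ell$ takes their states to $s_1,\dots,s_j$. Each pair $(t,i)$ is a view with state $s_i$. Its log is the log of $v_i$ followed by $(t,i)$. When a cell fires with event $t$, its $i$-th entry stores $(t,i)$. We identify extended states with views.

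A view *fits* a process $x$ if it has the colour of $x$ and, for each $(t,i)$ in its log, $x$ is the $i$-th entry of a cell with the label of $t$. If $e_i$ holds the view $v$, put
$$v|e=\{t: t\text{ has the label of }e\text{ and }(t,i)\text{ is in the log of }v\}.$$
Processes of $e$ *agree on* $e$ if these sets are equal for their views. By $(*)$, firing $e$ changes no set $v|f$ with $f\ne e$.

**Lemma 1.** *A configuration of views with distinct names is reachable iff every view fits its process and the processes of every cell agree on it.*

*Proof.* Necessity follows by induction on the run. Conversely, list all pairs $(e,t)$ with $t$ in the common set of $e$, in order of the size of the term $t$. By $(*)$ and fitting, the pairs involving a process correspond exactly to the entries of its log. They appear in the order of the log, since sizes increase along it. Start from the initial views and fire the pairs in turn. When $(e,t)$ is due, each $e_i$ holds the $i$-th view of $t$, so the step is possible. ∎

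*Territories.* A cell *crosses* a set $C$ if it meets $C$ and is not contained in it. Let $A$ be a nonempty union of at most $b$ regions, and let $C$ be a maximal region disjoint from $A$. Let $S$ consist of the processes of $A$ that lie in cells crossing $C$. We call $T=(C,S)$ a *territory*, with *guards* $S$. It has three properties.

1. Every cell crossing $C$ contains a guard, by maximality. There are at most $bw$ such cells, so $|S|\le bwr$.
2. The set $C$ is a maximal region disjoint from $S$, and some cell meets both $C$ and $S$. So boundedly many territories have the same guards.
3. If $e$ crosses $C$, then $A\cup e$ is again a union of at most $b$ regions. Its territories inside $C$ partition $C\setminus e$ and have their guards in $S\cup e$. We call them the *children* of $T$.

Let $\rho$ be the rank of a sentence defining $\mathcal C$. The *rim* of $C$ consists of its processes that lie in crossing cells. A *substitute* for $C$ is a finite structure $C'$ that contains the rim, contains no process outside $C$, and satisfies the same rank-$\rho$ formulas as the substructure induced on $C$, with the rim as parameters. By (F1), replacing disjoint sets by substitutes leaves the network in $\mathcal C$. Likewise, replacing disjoint subsets of $C$ by substitutes yields a substitute for $C$.

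Let $s$ assign views to the guards. An *explanation* of $T$ under $s$ is a substitute $C'$ with views on its elements such that, after $C$ is replaced by $C'$:

- these views fit, and the names on $C'\cup S$ are distinct;
- for every cell $f$ meeting $C'$, the processes of $f\cap(C'\cup S)$ agree on $f$.

The names of an explanation are those on $C'$. If $T$ has an explanation, let $N_s(T)$ be the set of names common to all its explanations.

**Lemma 2.** *Suppose that $T_1,\dots,T_m$ have explanations under $s$, and that the sets $N_s(T_i)$ are disjoint from each other and from a finite set $Z$. Then the $T_i$ have explanations whose sets of names are disjoint from each other and from $Z$.*

*Proof.* It suffices to treat $m=1$. We can then choose the explanations in turn, the $i$-th avoiding $Z$, the names already used, and $N_s(T_j)$ for $j>i$.

For $T=(C,S)$, let $\mathcal N$ be the least set of views such that:

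- if $f$ crosses $C$, $f_i\in C$, $y\in f\cap S$ and $t\in s(y)|f$, then $(t,i)\in\mathcal N$;
- if $(t,i)\in\mathcal N$, then the view $v_i$ of $t$ is in $\mathcal N$;
- if $(t,i)\in\mathcal N$ and no view $v_j$ of $t$ has the name of a guard, then every $(t,j)$ is in $\mathcal N$.

Take any explanation, a log entry $(t,i)$ of a process of $C'$, and the corresponding cell $f$. By agreement and distinctness of names, some $v_j$ has the name of a guard exactly when $f$ crosses $C'$. Induction on the definition of $\mathcal N$ now shows that each of its members is a past or present view of a process of $C'$. Since $\mathcal N$ does not depend on the explanation, its names belong to $N_s(T)$.

Roll each process of $C'$ back to its last view in $\mathcal N$. If it has none, give it an initial state with a new name outside $Z$. The log entries that survive are exactly those in $\mathcal N$. All events of crossing cells survive, and an event of a cell inside $C'$ survives at all its processes or at none. The result is an explanation avoiding $Z$. ∎

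*The invariant.* Let $s$ assign views to $U\subseteq V$. The *objects* of $U$ are its processes and the territories whose guards lie in $U$. A process $z$ occupies $\{z\}$, and $N_s(z)$ is the singleton of its name. A territory $(C,S)$ occupies $C$. The invariant states:

- **(I0)** The views fit, and processes of $U$ in a common cell agree on it.
- **(I1)** Every territory with guards in $U$ has an explanation.
- **(I2)** Objects that occupy disjoint sets have disjoint sets $N_s$.

**Theorem 1.** *Every regular topology of contact at most $w\ge1$ is complete. For each $b$, one classification of arity $k=2bwr$ serves all safe protocols with $\mathit{Bad}\subseteq Q^b$.*

*Proof.* Let the class of $\vec q$ be the isomorphism type of the following data: the cells meeting $\vec q$, with colours and with $\vec q$ marked; the guards, rim and rank-$\rho$ type of each territory with guards in $\vec q$; and which objects of $\vec q$ occupy disjoint sets. There are finitely many classes. Whether (I0)–(I2) hold on $\vec q$ depends only on its class and its views, and this defines $\mathit{Inv}_\kappa$. Each instance of these conditions concerns at most $k$ processes, so an assignment is good exactly when it satisfies them.

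*Initialization.* In an initial configuration, $C$ itself explains $(C,S)$. Its processes can be renamed, so $N_s(C,S)$ is empty. This gives (L1).

*Inductiveness.* Let $s$ be good on a set $U\supseteq e$, and let firing $e$ give $s'$. Condition (I0) is preserved. Consider a territory $T=(C,S)$ with $S\subseteq U$. Its explanations depend only on the names of the guards and on their sets $s(y)|f$ for crossing cells $f$. So if $e$ does not cross $C$, the explanations are unchanged.

Suppose $e$ crosses $C$. The children $T_i=(C_i,S_i)$ have their guards in $U$, and their explanations are unchanged because $e$ does not meet $C_i$. By (I1), (I2) and Lemma 2, they have explanations $C_i'$ whose names are disjoint from each other and from the names of $S\cup e$. Replace each $C_i$ by $C_i'$ inside $C$, and give $e\cap C$ its views under $s'$. We obtain a substitute $C'$ with fitting views, and the names on $C'\cup S$ are distinct.

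Let $f$ be a cell meeting $C'$. If $f$ lies inside some $C_i'$, its processes agree. Otherwise, its processes in $S\cup e$ agree by (I0), and each of its processes in a $C_i'$ agrees with a guard in $f\cap S_i\subseteq S\cup e$. So $C'$ explains $T$ under $s'$, proving (I1).

By Lemma 2, the children's explanations could also avoid any given name outside the sets $N_s(T_i)$. Hence
$$N_{s'}(T)\subseteq\bigcup_{z\in e\cap C}N_s(z)\ \cup\ \bigcup_i N_s(T_i).$$
In all cases, then, the set $N_{s'}$ of an object is covered by the sets $N_s$ of objects lying within it. So (I2) for $s$ implies (I2) for $s'$, and (L2) holds.

*Safety.* Suppose a good assignment contains a bad tuple, and let $A$ be its set of entries. This is a union of at most $b$ singleton regions, and its territories partition $V\setminus A$. By Lemma 2, choose explanations for them whose names are disjoint from each other and from those of $A$, and substitute them all.

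The resulting network is in $\mathcal C$, its views fit, and its names are distinct. Each cell either lies inside a substitute or contains a process $y\in A$. In the second case all its processes agree with $y$. By Lemma 1 the configuration is reachable, contradicting safety. This gives (L3). ∎

## 5 The Limits of Local Proofs

All counterexamples in this section use one protocol, *gossip*, with different sets $\mathit{Bad}$. Each process holds a *map*: a set of labelled cells, written with names and colours in place of processes. Maps start empty. When $e$ fires, its processes pool their maps and add $e$.

A nonempty map is *full* if each name in it lies in as many cells as its colour prescribes. In a reachable configuration, maps contain only cells of the network. By connectivity, a full map, or a full union of maps, is then a copy of the whole network. To *saturate* a set of cells is to fire them repeatedly until the maps stop changing.

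*Splicing runs.* Fix a local proof of arity $k$. Let $X$ be a list of distinct processes in $U\subseteq V$. The *profile* of $(G,X,U)$ is the set of triples
$$(\text{class of }\vec q,\ \text{equalities among the entries of }X\vec q,\ \text{colours of }\vec q),\qquad \vec q\in U^k.$$
For lists of a given length there are finitely many profiles.

**Lemma 3.** *Let $(G_1,X_1,U_1)$ and $(G_2,X_2,U_2)$ have the same profile. Take a run of $G_1$ whose steps involve no process of $U_1\setminus X_1$. Give $X_2$ the final extended states of $X_1$. Give $U_2\setminus X_2$ initial states with distinct names that do not occur in the run. This assignment on $U_2$ is good.*

*Proof.* Each $\vec q_2\in U_2^k$ has a counterpart $\vec q_1\in U_1^k$ with the same triple. Change the initial states of the entries of $\vec q_1$ outside $X_1$ to those of the matching entries of $\vec q_2$. The same steps remain possible, and they leave $\vec q_1$ with the states assigned to $\vec q_2$. Reachable configurations are good, and the two tuples have the same class. ∎

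*Contact.* A local proof cannot compare two counts that were made independently.

**Theorem 2.** *If $\mathcal C$ has unbounded contact, then some regular colouring of $\mathcal C$ is not complete.*

*Proof.* The new predicates mark two disjoint non-singleton regions $A$ and $B$, some *flagged* processes, and the centres of some cells called *bridges*. They also tell each process of $A$ how many cells inside $A$ contain it, and likewise for $B$. We require that bridges are disjoint, that each contains exactly one flagged process of $A$ and one of $B$, and that every flagged process lies in a bridge. All this is expressible in MSO.

The two regions have equally many flags. This number is unbounded, because any $n$ cells include $n/(r\Delta)$ disjoint ones.

Say that a map *covers* $A$ if its cells coloured entirely $A$ form a full map with respect to the new counts, and likewise for $B$. Let $\mathit{Bad}$ say that one map covers $A$, another covers $B$, and the numbers of flags they show in these regions differ. Gossip is safe for this property.

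Suppose it has a local proof. Pick $x\in A$ in each coloured network. Two networks $G_1,G_2$ with different numbers of flags give $(G,x,\{x\}\cup B)$ the same profile. Saturate the cells inside $A_1$, and use Lemma 3 to transfer the state of $x_1$ to $x_2$. Then saturate the cells inside $B_2$. The assignment stays good and now contains a bad pair, contradicting (L3). ∎

*Example 3.* On $3\times n$ grids no new colours are needed, since corners are recognized by their degree. Let $\mathit{Bad}$ say that two maps show horizontal corner-to-corner paths of different lengths. The same argument, with the regions of Example 2, shows that this topology is not complete. It is nevertheless regular and has treewidth bounded independently of $n$.

*Treewidth.* Without extra colours, the obstacle is proving that a process has heard from everyone.

**Theorem 3.** *Every complete topology has bounded treewidth.*

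*Proof.* Let $\mathit{Bad}$ say that one process has a full map that omits the name of another. Gossip is safe, so it has a local proof, of arity $k$ say. Suppose the treewidth is unbounded.

Let $\Gamma$ be the intersection graph of the cells of $G$. It is connected and has degree at most $r\Delta$. Its treewidth is also unbounded, since replacing cells by their processes turns a tree decomposition of $\Gamma$ into one of $G$. Take $\gamma$ from (F4), and put
$$d=r\Delta(r\Delta+1),\qquad m=k(2d+1),\qquad h=2\gamma m+1.$$
By (F3), choose $G$ so that $\Gamma$ has a well-linked set $J$ large enough for the pigeonhole argument below.

*Step 1: a connected part with a small boundary.* Grow a connected set $K_0$ in $\Gamma$, one vertex at a time, until the maximum number of disjoint $K_0$–$J$ paths is $h$. By Menger's theorem, a set $R$ of $h$ cells meets all such paths. Let $K$ be $K_0$ together with the components of $\Gamma-R$ that meet it. Then $K$ is connected, $K\cap J\subseteq R$, and every edge leaving $K$ has an end in $R$.

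Let $U$ be the union of the cells in $K$, and let $X$ list the processes of $U$ that also lie in a cell outside $K$. Every process of $X$, and every centre of a cell of $J$ that belongs to $U$, lies in a cell of $R$. There are at most $rh$ such processes. By pigeonhole, there is an $h$-set $J'\subseteq J$ whose centres $z$ lie outside $U$ and all give $(G,Xz,U\cup\{z\})$ the same profile.

*Step 2: independent routes to the boundary.* Continue $h$ disjoint $K_0$–$J$ paths by $h$ disjoint paths to $J'$. Each cell lies on at most two of the resulting walks, so $\gamma m$ cells cannot separate $K$ from $J'$. By (F4), there are $m$ paths from $J'$ to $K$ such that no two share a process.

Stop each path just before it first enters $K$. Let $z_i$ be the centre of the first cell of the $i$-th path. Let $P_i$ consist of that path and all cells containing $z_i$. Then $P_i$ is connected, avoids $K$, and involves a process of $X$.

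The cells containing $z_i$ cover at most $r\Delta$ processes, each involved in at most $r\Delta+1$ of the sets $P_j$. So at most $dm$ pairs of these sets share a process. By Turán's theorem, $k$ of them pairwise share none. Call them $P_1,\dots,P_k$.

*Step 3: a process that nobody has seen.* First saturate the cells outside $K$ that contain none of $z_1,\dots,z_k$. Then saturate $P_1,\dots,P_k$. Every cell outside $K$ is now in the map of a process of $X$, because each component of the first set of cells meets a cell of $K$ or of some $P_i$.

Define $s$ on $U\cup\{z_1\}$ by giving $X$ its final states and giving all other processes, including $z_1$, initial states with distinct new names. We claim that $s$ is good. For tuples without $z_1$, this follows from Lemma 3.

A tuple containing $z_1$ uses a sublist $Y$ of $X$ with fewer than $k$ entries. So some $P_i$ involves no process of $Y$. Omit the saturation of $P_i$. The states of $Y$ do not change, and $z_i$ now takes no step, so it may be given the initial state $s(z_1)$. The profiles for $z_i$ and $z_1$ remain equal when $X\setminus Y$ is deleted from the lists and the sets. Lemma 3, applied to $Yz_i$ and $Yz_1$, proves the claim.

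Finally, saturate $K$ starting from $s$. The processes of $U$ obtain a copy of $G$ in which $z_1$ has its old name. This map is full and omits the name in $s(z_1)$, contradicting (L3). ∎

*Regularity.* Finitely many profiles also give a Myhill–Nerode argument.

**Theorem 4.** *Every complete topology is regular.*

*Proof.* By Theorem 3 and (F2), it suffices to show that each $\sim_t$ has finite index. For $t=0$ this follows from connectivity. For $t\ge1$, let $\mathit{Bad}$ say that the union of $t$ maps is full but is not a member of $\mathcal C$. Gossip is safe, so fix a local proof.

For $t$-pieces with $K\oplus B\in\mathcal C$, let the *signature* of $(K,B)$ record:

- the profile of $(K\oplus B,X,U)$, where $X$ lists the sources and $U$ is the universe of $K$;
- the substructures that $K$ and $B$ induce on the sources;
- the number of cells of $B$ at each source.

There are finitely many signatures. We claim that if $(K_1,B_1)$ and $(K_2,B_2)$ have the same signature, then $K_2\oplus B_1\in\mathcal C$.

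Saturate the cells of $B_1$ in $K_1\oplus B_1$. Transfer the states of the sources to $K_2\oplus B_2$ by Lemma 3, and saturate the cells of $K_2$. By connectivity, every cell of either piece is joined to a source within that piece. So the union of the sources' maps is a copy of $K_2\oplus B_1$. It is full, by the last two items of the signature. The claim follows from (L3).

Consequently, two pieces that occur as second components with the same set of signatures are $\sim_t$-equivalent. ∎

*The characterization.* We now combine the two directions.

**Theorem 5.** *Every regular colouring of a topology $\mathcal C$ is complete iff $\mathcal C$ is regular and has bounded contact. A topology of bounded contact is complete iff it is regular.*

*Proof.* A regular colouring of a regular topology is regular, and colours do not affect contact. So Theorem 1 gives sufficiency in both statements. Theorems 2 and 4 give necessity. ∎

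For instance, the uncoloured rings with sizes in a set $L\subseteq\{3,4,\dots\}$ form a regular topology exactly when $L$ is ultimately periodic, by Büchi's theorem. So rings of even size are complete, and rings of prime size are not.

## 6 Example: Rings and Leader Election

The topologies of [4] are $\mathcal{BTW}$, the unidirectional rings of size at least 3, and $\mathcal{RBR}$, the bidirectional red-black rings of size at least 4. Classify a triple by its equalities, its colours, its successor relations and $\mathit{btw}$.

**Theorem 6.** *On $\mathcal{BTW}$ and on $\mathcal{RBR}$, every safe protocol with $b\le3$ has a local proof of arity 3 with this classification.*

*Proof.* Use views as the history variable. Let $\mathit{Inv}_\kappa$ contain the triples of views that some triple of class $\kappa$ holds in a reachable configuration. Then (L1) and (L3) are immediate.

A *realization* of an assignment on $U$ is a reachable configuration of some ring of the topology, with an embedding of $U$ that preserves classes and views. For (L2) it suffices to realize every good assignment, since the step can then be taken in the realization. For $|U|\le3$ this holds by definition, so let $|U|\ge4$.

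For cyclically consecutive $x,y\in U$, take a realization of $\{x,y\}$. Delete the steps outside the causal past of these two processes. Give entirely new names to the other processes that take no remaining step. Cut out the arc from $x$ to $y$, and join all these arcs into a ring.

This ring belongs to the topology and gives $U$ its original classes. Each cell lies within a closed arc or is centred at some $x\in U$. In the second case each neighbour agrees with $x$, as it did in its own realization. By Lemma 1, it remains to show that names are distinct.

Let $n$ be an old name strictly inside the arc from $x$ to $y$. A causal chain of steps leads from its process to $x$ or $y$. Stop the chain at the first step involving either. Its cells overlap, so the view of one endpoint $g$ records the whole path from $g$ to $n$ within the arc. This path does not contain the name of the other endpoint.

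In every realization that includes $g$, the recorded names appear in the same positions relative to $g$. For any other $z\in U$, realize $\{x,y,z\}$. The path stays between $x$ and $y$, and $z$ does not lie there. So the path contains no name of $U$ except that of $g$. In particular, $n$ is not a name of $U$.

Suppose $n$ also occurs inside another arc, with its path recorded by $g'$. Realize $\{x,y,g'\}$. The process named $n$ lies strictly between $x$ and $y$, and the second path reaches it from $g'$ without meeting $x$ or $y$ after its start. Hence $g'\in\{x,y\}$ and the path leaves $g'$ into the first arc. The two arcs are therefore the same, a contradiction. ∎

*Pairs are not enough.* In the leader election protocol of [4], each process has a name $\mathit{id}$ and a variable $\mathit{comp}$, initially 0. A step of $p$ sets $\mathit{comp}(\mathit{next}(p))$ to $\max(\mathit{id}(p),\mathit{comp}(p))$. A process is a leader when $\mathit{comp}=\mathit{id}$. The invariant of [4] asserts, among other things, that a leader has the largest name.

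**Theorem 7.** *On $\mathcal{BTW}$, the property that a leader has the largest name has no local proof of arity 2, for any classification and history variable.*

*Proof.* Suppose it has one, and take a large ring $0,\dots,N-1$. By pigeonhole there are $u\ge1$ and $v\ge u+3$ such that $(0,u)$ and $(u,0)$ have the same classes as $(0,v)$ and $(v,0)$, respectively. Give $y=u+1$ the largest name $M$, and fire $y,y+1,\dots,N-1$. Now $\mathit{comp}(0)=M$.

Keep the resulting states on $\{0,\dots,y\}$, and assign to $v$ the initial state with name $M+1$. This assignment is good:

- Pairs without $v$ occur in the configuration just reached.
- Pairs of $v$ with itself or with one of $1,\dots,y$ occur after the first step, if $v$ starts with name $M+1$.
- Pairs of $v$ with $0$ have the same classes and states as the pairs of $u$ with $0$, if the idle process $u$ starts with name $M+1$.

Now fire $0,1,\dots,u$. The assignment stays good. But $y$ becomes a leader while $v$ has a larger name, contradicting (L3). ∎

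## 7 Related Work

The closest work is [4], which builds on parameterized compositional model checking [15]. Its completeness theorem starts from a completable inductive invariant. Other recent completeness results for parameterized and distributed systems are likewise relative to the existence of an invariant [6, 1]. Our positive results assume only that the protocol is safe, and our negative results exclude all invariants, classifications and history variables at once.

Completeness through history variables is classical for a fixed set of processes [16, 3]. Prensa Nieto [18] extended it to parameterized shared-variable programs, and Cohen and Namjoshi [7] obtain it for finite-state systems by exposing local state through shared auxiliary variables. Hoenicke, Majumdar and Podelski [13] study the hierarchy of $k$-process invariants without auxiliary variables. In our setting the auxiliary state is local and the network is hidden, so completeness becomes a property of the topology.

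Several of our tools are borrowed. Views are the usual full-information states, and Lemma 1 is a merging lemma in the style of Apt [2]. Territories follow the graph-searching view of treewidth [19]. Lemma 3 is a cut-and-paste argument of the kind used for locally checkable proofs [11]. Mansour and Zaks [14] showed that regular languages also arise from bounding the communication of ring algorithms. Here the protocol may communicate without limit, and only the topological information available to the proof is finite.

## 8 Conclusion

For connected networks of bounded degree, with known degrees and independent, distinctly named initial states, we have determined when local reasoning with history variables is complete under all regular colourings: the topology must be regular and have bounded contact. The rule thus spares the engineer from writing axioms, but it can be complete only where an MSO axiom exists. On rings, successor and $\mathit{btw}$ suffice for every property of at most three processes.

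Two questions remain. We do not know whether a single topology of unbounded contact can be complete while one of its regular colourings is not. By Theorems 3 and 4, it would have to be regular and of bounded treewidth. We also do not know whether the arity in Theorem 1 must grow with the contact, or whether triples always suffice for properties of two processes.
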